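# Poisson statistics beyond high temperature in weakly interacting particle systems, with a sharp threshold for Matérn-type kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local point process of $N$ particles in $\mathbf R^d$ whose interaction kernel $g$ has a positive, integrable Fourier transform. We assume that the equilibrium measure has finite entropy and that the inverse temperature satisfies $N\beta\to\infty$. Poisson limits were previously known for $\beta\ll N^{-1/2}$. When $\widehat g$ is a symbol with power-like decay, we prove that the local process at each bulk point converges to a Poisson process if and only if $N\beta\,\widehat g(N^{1/d}e_1)\to0$. For the Matérn kernel $\widehat g=(1+|\xi|^2)^{-(d+\alpha)/2}$, this means $\beta\ll N^{\alpha/d}$. For an arbitrary kernel of the class we prove Poisson convergence, in measure with respect to the centering point, for all bounded $\beta$ and for a range of $\beta\to\infty$.

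## 1 Introduction and motivation

Let $X_N=(x_1,\dots,x_N)\in(\mathbf R^d)^N$ be distributed according to the Gibbs measure
$$
d\mathbb P_{N,\beta}=\frac1{Z_{N,\beta}}e^{-\beta\mathcal H_N(X_N)}\,dX_N,\qquad \mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i=1}^NV(x_i),
$$
where $\beta=\beta_N$, and write $\theta=N\beta$. When $\theta\to\infty$, the empirical measure $\mathrm{emp}_N=\frac1N\sum_i\delta_{x_i}$ approaches the equilibrium measure $\mu_V$. This is the probability measure minimizing
$$
\mathcal E(\mu)+\int V\,d\mu,\qquad \mathcal E(\mu):=\iint g(x-y)\,d\mu(x)\,d\mu(y).
$$
The arrangement of individual particles near a point $x^*$ is recorded by the local point process
$$
\Xi_{x^*}:=\sum_{i=1}^N\delta_{N^{1/d}(x_i-x^*)}.
$$
We ask how large $\beta$ can be while $\Xi_{x^*}$ remains asymptotically Poisson.

For $\beta\simeq N^{-1}$, Lambert [7] obtained Poisson limits for general interactions, following work on $\beta$-ensembles [3, 10]. Padilla-Garza, Peilen and Thoma [12] reached $N^{-1}\ll\beta\ll N^{-1/2}$ for *weakly interacting* kernels, meaning those with positive integrable Fourier transform. They proposed $\beta\to0$ as the optimal regime and left this open [12, Remark 2.6]. They later treated the planar Coulomb gas for $N^{-1}\ll\beta\ll(\sqrt N\log N)^{-1}$ in [13], which also discusses Thoma's mixed Poisson limits for that gas as $\beta\to0$.

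Related work covers large deviations of the local process averaged over $x^*$ [9, 11], mesoscopic fluctuations of $\beta$-ensembles at intermediate temperature [5], and macroscopic concentration for bounded kernels [15]. For the unaveraged process with a weakly interacting kernel, we know of no result beyond [12].

We prove two theorems. As in [12], both assume that $\theta\to\infty$ and that $\mu_V$ has finite entropy.

* Theorem 1 determines the exact Poisson regime for a class of finitely smooth kernels that contains all Matérn kernels. It holds in every dimension and at every bulk point, hence at $\mu_V$-almost every point.
* Theorem 2 covers every weakly interacting kernel, with convergence in measure in $x^*$. It allows all bounded $\beta$ and some $\beta\to\infty$.

In these senses $\beta\to0$ is sufficient, as predicted in [12], but it is not the threshold.

The proof in [12] needs the random part of the potential $\theta\,g*\mathrm{emp}_N$ to be small, and obtains this from a global energy bound. We argue locally instead. We condition on the particles outside a small ball and on finitely many polynomial moments of the particles inside. The polynomial part of the potential, which may be large, then cancels exactly. The remainder is controlled by an iteration over scales.

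Several ingredients have precedents. Bootstrapping local laws over scales is due, for Coulomb and Riesz gases, to [8, 2, 1, 14]. Conditioning on the exterior appears in [2], and splitting around a thermal equilibrium measure in [1]. Our deterministic step is a Caccioppoli and Campanato argument of the kind used in elliptic regularity. Removing moment constraints by a local limit theorem is the classical equivalence of ensembles, as in [4].

## 2 Main results

We write $\widehat f(\xi)=\int e^{-2\pi ix\cdot\xi}f(x)\,dx$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $B_r=B(0,r)$ and $B=B_1$. The first basis vector is $e_1$. Absolutely continuous measures are identified with their densities. We set $\mathrm{ent}[\mu]=\int\mu\log\mu$, or $+\infty$ if $\mu$ has no density, and $\mathrm{ent}[\cdot|\cdot]$ denotes relative entropy.

**Definition 2.1** (following [12]). A continuous even kernel $g$ is *weakly interacting* if $\widehat g\in L^1$ and $\widehat g>0$ a.e. A potential $V:\mathbf R^d\to\mathbf R$ is *admissible* if it is lower semicontinuous, tends to $+\infty$ at infinity, and satisfies $\int e^{-\theta_0V}<\infty$ for some $\theta_0>0$.

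Throughout the paper, $g$ is weakly interacting, $V$ is admissible and $\mathrm{ent}[\mu_V]<\infty$. Every compactly supported probability density $\mu$ of finite entropy occurs in this way: take $V=-2g*\mu+\mathrm{dist}(\cdot,\operatorname{supp}\mu)^2$.

**Definition 2.2.** The kernel $g$ is *regular* if $\widehat g$ is smooth and positive and, for some $\alpha>0$,

1. $|\partial^\gamma\widehat g(\xi)|\le C_\gamma\langle\xi\rangle^{-|\gamma|}\,\widehat g(\xi)$ for every multi-index $\gamma$;
2. $\widehat g(t\xi)\le Ct^{-d-\alpha}\,\widehat g(\xi)$ for $t\ge1$ and $|\xi|\ge1$.

Its *coupling parameter* is
$$
\Gamma_N:=N\beta\,\widehat g(N^{1/d}e_1).
$$

The Matérn kernels $\widehat g=\langle\xi\rangle^{-d-\alpha}$, $\alpha>0$, are regular. Up to scaling, $\alpha=1$ gives $g=e^{-|x|}$. A regular kernel need not be radial, and $\widehat g$ may contain logarithmic factors.

**Definition 2.3.** A point $x^*$ is a *bulk point* if $\mu_V(x^*)>0$ and
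$$
\lim_{r\to0}r^{-d}\int_{B(x^*,r)}|\mu_V-\mu_V(x^*)|=0,\qquad \sup_{r\le1}r^{-d}\int_{B(x^*,r)}\mu_V\log_+\mu_V<\infty .
$$

By Lebesgue's theorem, almost every point of $\{\mu_V>0\}$ is a bulk point. So is every point where $\mu_V$ is continuous and positive.

The main estimate is a local law with no upper bound on $\beta$.

**Proposition 2.4** (Local law). *Let $g$ be regular and $x^*$ a bulk point. For $\varphi\in C_c^\infty(B)$ and $\eta>0$ there are $c,C>0$, independent of $N$ and $\beta$, such that if $C\le R\le cN^{1/d}$ and $\Gamma_NR^{d+\alpha}\ge C$, then*
$$
\mathbb P_{N,\beta}\left(\Big|R^{-d}\int\varphi(z/R)\,d\Xi_{x^*}(z)-\mu_V(x^*)\int\varphi\Big|>\eta\right)\le C\exp\big(-c\,\Gamma_NR^{2d+\alpha}\big).
$$

For a bounded Borel set $\Omega$, let $\Delta_N(x^*,\Omega)$ be the total variation distance between the law of $\Xi_{x^*}|_\Omega$ and that of the Poisson process of intensity $\mu_V(x^*)$ on $\Omega$.

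**Theorem 1** (Sharp threshold for regular kernels). *Let $g$ be regular, $V$ admissible, $\mathrm{ent}[\mu_V]<\infty$ and $N\beta\to\infty$. Let $x^*$ be a bulk point.*

1. *If $\Gamma_N\to0$, then $\Delta_N(x^*,\Omega)\to0$ for every bounded $\Omega$. In particular, $\Xi_{x^*}$ converges to the Poisson process of intensity $\mu_V(x^*)$.*
2. *Along any subsequence on which $\Gamma_N$ is bounded away from $0$, no homogeneous Poisson process is a weak limit point of $\Xi_{x^*}$.*

For a general weakly interacting kernel, set
$$
\omega_N:=\sup_{x\in\mathbf R^d}\frac{g(0)-g(x)}{1+N|x|^d}.
$$
Since $g$ is bounded and continuous, $\omega_N\to0$.

**Theorem 2** (All weakly interacting kernels). *Let $g$ be weakly interacting, $V$ admissible, $\mathrm{ent}[\mu_V]<\infty$ and $N\beta\to\infty$. Suppose that one of the following holds.*

* *(a) $\beta\omega_N\to0$. This is automatic when $\beta$ is bounded.*
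* *(b) $g\in C^\infty$, the support of $\mu_V$ is a bi-Lipschitz image of a cube, $\mu_V$ is bounded above and away from zero on its support, and $\beta\le N^b$ for some fixed $b>0$.*

*Then for every bounded $\Omega$,*
$$
\int_{\mathbf R^d}\Delta_N(x^*,\Omega)^2\,dx^*\longrightarrow0 .
$$

Proposition 2.4 and Theorems 1 and 2 are proved in Sections 4, 5 and 6.

**Corollary 2.5** (Matérn and Gaussian kernels). *Keep the standing assumptions and let $N\beta\to\infty$.*

1. *For $\widehat g=\langle\xi\rangle^{-d-\alpha}$, the local process at a bulk point converges to a homogeneous Poisson process if and only if $\beta\ll N^{\alpha/d}$.*
2. *For $g=e^{-|x|^2}$, the conclusion of Theorem 2 holds when $\beta\ll N^{\min(2,d)/d}$. If $\mu_V$ is as in (b), it holds for every polynomially bounded $\beta$.*

Indeed, $\Gamma_N\asymp\beta N^{-\alpha/d}$ in the first case, and $g(0)-g(x)\le\min(1,|x|^2)$ in the second.

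**Remark 2.6** (Mode of convergence). The theorem of [12] is worded for almost every $x^*$. Its intensity is identified through [12, Lemma 3.6], whose proof bounds the measure of an exceptional set for each $\theta$. That argument gives convergence in measure, which is the mode of convergence in Theorem 2. We obtain pointwise convergence in the bulk along the whole sequence only for regular kernels. We do not determine the threshold for infinitely smooth kernels.

**Remark 2.7** (Optimality of condition (a)). For Matérn kernels with $\alpha<\min(2,d)$ one has $\omega_N\asymp N^{-\alpha/d}$. By Theorem 1, condition (a) therefore cannot be relaxed to $\beta\omega_N=O(1)$.

## 3 Preliminaries

Write $\mu=\mu_V$ and $\mathbb P=\mathbb P_{N,\beta}$. Constants $c,C$ may depend on $d$, $g$, $V$ and the bulk point under consideration. They never depend on $N$, $\beta$ or the scale $\ell$ introduced below.

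### 3.1 Splitting

By the standard Euler–Lagrange conditions [12, Lemma 3.1], $\mu$ has compact support, and there is a constant $c_\infty$ such that $\zeta:=2g*\mu+V-2c_\infty$ is nonnegative and vanishes $\mu$-a.e. Put $w=e^{-\theta\zeta}$. Then $0<w\le1$, and $w=1$ a.e. on $\{\mu>0\}$. Expanding the Hamiltonian around $\mu$ gives
$$
d\mathbb P=\frac1K\,e^{-N\theta\,\mathcal E(\mathrm{emp}_N-\mu)}\prod_{i=1}^Nw(x_i)\,dX_N. \tag{3.1}
$$
For every probability measure $\mathbb Q\ll\mu^{\otimes N}$, Jensen's inequality yields
$$
-\log K\le\mathrm{ent}[\mathbb Q]+N\theta\,\mathbb E_{\mathbb Q}\,\mathcal E(\mathrm{emp}_N-\mu). \tag{3.2}
$$

**Lemma 3.1** (Global bound). *For $\theta\ge\theta_0$ and $t\ge0$,*
$$
\mathbb P\big(N\theta\,\mathcal E(\mathrm{emp}_N-\mu)>t+C(N+\theta)\big)\le e^{-t}.
$$

*Proof.* With $\mathbb Q=\mu^{\otimes N}$, (3.2) gives $-\log K\le N\,\mathrm{ent}[\mu]+\theta g(0)$. Also $\int w\le\int e^{-\theta_0\zeta}<\infty$. Insert both bounds in (3.1). ∎

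### 3.2 The rescaled kernel

Until the end of Section 5, $g$ is regular, $x^*=0$ is a bulk point, and $\lambda=\mu(0)$. For $0<\ell\le1$ let $\sigma(\ell)=\widehat g(e_1/\ell)$.

Definition 2.2 gives $|\nabla\log\widehat g|\le C\langle\xi\rangle^{-1}$. Together with evenness, this implies $\widehat g(\xi)\asymp\widehat g(\langle\xi\rangle e_1)$. It also provides an integer $p\ge d+\alpha$ such that
$$
c\,(\ell'/\ell)^{d+\alpha}\le\sigma(\ell')/\sigma(\ell)\le(\ell'/\ell)^p\qquad(\ell\le\ell'\le1). \tag{3.3}
$$
In Sections 3–5, *polynomial* means polynomial of degree at most $p$.

For a measure $\nu$, set $\nu_\ell(E)=\ell^{-d}\nu(\ell E)$. For densities, and for the function $w$, this reads $\nu_\ell(y)=\nu(\ell y)$. Define
$$
g_\ell(y)=\frac{\ell^dg(\ell y)}{\sigma(\ell)},\qquad L_\ell(\xi)=\frac1{\widehat{g_\ell}(\xi)}=\frac{\sigma(\ell)}{\widehat g(\xi/\ell)},\qquad W_\ell=1+L_\ell .
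$$
We also write $L_\ell$ for the Fourier multiplier, so that $L_\ell(g_\ell*f)=f$. For real functions $\phi$ and finite signed measures $f$, we use the Hilbert norms
$$
\|\phi\|_\ell^2=\int W_\ell|\widehat\phi|^2,\qquad |f|_\ell^2=\iint g_\ell(x-y)\,df(x)\,df(y)=\int\frac{|\widehat f|^2}{L_\ell}.
$$
The parameters of the scale $\ell$ are
$$
m_\ell=N\ell^d,\qquad\kappa_\ell=\theta\sigma(\ell),\qquad\epsilon_\ell=\int_{B_2}|\mu_\ell-\lambda|,\qquad\tau_\ell=\min(\epsilon_\ell,\kappa_\ell^{-1})^{1/2}.
$$
Thus $\epsilon_\ell\to0$ as $\ell\to0$, $\Gamma_N=\kappa_{N^{-1/d}}$, and
$$
N\theta\,\mathcal E(\nu)=m_\ell\kappa_\ell\,|\nu_\ell|_\ell^2. \tag{3.4}
$$

**Lemma 3.2** (Kernel estimates). *Let $\chi\in C_c^\infty$ be real. The following hold uniformly in $\ell\in(0,1]$.*

* *(a) If $\|\phi\|_\ell<\infty$, then $\phi$ is continuous, $\|\phi\|_\infty\le C\|\phi\|_\ell$ and $\|\chi\phi\|_\ell\le C_\chi\|\phi\|_\ell$. If $\phi\in C_c^\infty(B_3)$, then $\|\phi\|_\ell+\|L_\ell\phi\|_\infty\le C\|\phi\|_{C^{p+d+1}}$.*
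* *(b) If $r'<r\le 2$ and $\phi$ equals a polynomial on $B_r$, then $\|L_\ell\phi\|_{L^\infty(B_{r'})}\le C_{r,r'}\|\phi\|_{L^2}$.*
* *(c) For $\delta>0$, $\ \|\chi\phi\|_\ell^2\le\langle L_\ell\phi,\chi^2\phi\rangle+\delta\|\phi\|_\ell^2+C_{\delta,\chi}\|\phi\|_{L^2}^2$.*
* *(d) If a signed measure $f$ on $\overline B$ annihilates all polynomials, then $|f|_\ell\le C\|f\|_{TV}$.*

*Proof.* With $t=(\ell^2+|\xi|^2)^{1/2}$, Definition 2.2 and (3.3) give
$$
c\min(t^{d+\alpha},t^p)\le L_\ell(\xi)\le C\max(t^{d+\alpha},t^p),\qquad|\partial^\gamma L_\ell|\le C_\gamma t^{-|\gamma|}L_\ell. \tag{3.5}
$$
Since $d+\alpha>1$, it follows that $|\nabla W_\ell|\le CW_\ell/\langle\xi\rangle$. Integrating along a segment gives
$$
W_\ell(\xi)\le C\langle\xi-\xi'\rangle^CW_\ell(\xi'),\qquad|L_\ell(\xi)-L_\ell(\xi')|\le C\langle\xi-\xi'\rangle^C\,\frac{\sqrt{W_\ell(\xi)W_\ell(\xi')}}{\langle\xi'\rangle}. \tag{3.6}
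$$

(a) The three bounds follow, respectively, from $\int W_\ell^{-1}\le C$, from (3.6) and Young's inequality, and from $W_\ell\le C\langle\xi\rangle^p$.

(b) Take $\chi\in C_c^\infty(B_r)$ equal to $1$ near $\overline{B_{r'}}$. Each derivative of $\chi\phi$ is bounded by $C\|\phi\|_{L^2}$, so (a) controls $L_\ell(\chi\phi)$. For $(1-\chi)\phi$, it suffices by Cauchy–Schwarz to bound the convolution kernel of $L_\ell$ in $L^2$ away from the origin.

Split $L_\ell=L^{\rm lo}+L^{\rm hi}$ with a smooth cutoff at $|\xi|\asymp1$. By (3.5), $L^{\rm lo}$ is bounded in $L^2$, and so is $\Delta^jL^{\rm hi}$ for a large fixed $j$. Plancherel's theorem gives the required bound.

(c) We have
$$
\langle L_\ell(\chi\phi),\chi\phi\rangle-\langle L_\ell\phi,\chi^2\phi\rangle=\iint\big(L_\ell(\xi)-L_\ell(\xi')\big)\widehat\chi(\xi-\xi')\,\widehat\phi(\xi')\,\overline{\widehat{\chi\phi}(\xi)}\,d\xi\,d\xi' .
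$$
By (3.6), Young's inequality and (a), this is at most $C_\chi\|\phi\|_\ell\big(\int W_\ell\langle\xi\rangle^{-2}|\widehat\phi|^2\big)^{1/2}$. For every $R$, the last factor is at most $R^{-1}\|\phi\|_\ell+C_R\|\phi\|_{L^2}$. This implies (c).

(d) We have $|\widehat f(\xi)|\le C\|f\|_{TV}\min(1,|\xi|^{p+1})$, and (3.5) gives $\int\min(1,|\xi|^{2p+2})/L_\ell\le C$. ∎

### 3.3 The excess

Fix $\Lambda=\max(1,C_{1/4,1/8})$, with the constant from Lemma 3.2(b). The *excess* of a finite signed measure $f$ is the seminorm
$$
[f]_\ell:=\inf\Big\{\Lambda\|\phi\|_\ell+\|f-L_\ell\phi\|_{L^\infty(B_2)}\ :\ g_\ell*f-\phi\text{ is a polynomial on }B_2\Big\}.
$$
The first term measures the nearby potential modulo polynomials. The second records the effect of larger scales through the nonlocal operator $L_\ell$.

**Lemma 3.3** (Properties of the excess).

* *(a) $[f]_\ell\le C|f|_\ell$ and $|f_{1/16}|_{\ell/16}\le C|f|_\ell$.*
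* *(b) On $B_2$, the function $g_\ell*f$ is uniformly within $C[f]_\ell$ of a polynomial. If $\varphi$ has compact support in $B_2$ and $\|\varphi\|_\ell<\infty$, then $|\int\varphi\,df|\le C[f]_\ell\|\varphi\|_\ell$.*
* *(c) If $g_\ell*f-\phi$ is a polynomial on $B_{1/8}$, then*
$$
[f_{1/16}]_{\ell/16}\le C\|\phi\|_\ell+\|f-L_\ell\phi\|_{L^\infty(B_{1/8})}.
$$

*Proof.* (a) Split $g_\ell*f=u_1+u_2$ into the frequencies $|\xi|\le1$ and $|\xi|>1$. By (3.5) and Cauchy–Schwarz,
$$
\|u_2\|_\ell+\|L_\ell u_1\|_\infty+\int|\xi|^{p+1}|\widehat{u_1}|\le C|f|_\ell .
$$
Let $P$ be the Taylor polynomial of $u_1$ at $0$ of degree $p$. Then $\|u_1-P\|_{C^{p+d+1}(B_3)}\le C|f|_\ell$. Take $\chi\in C_c^\infty(B_3)$ equal to $1$ on $B_2$, and set $\phi=u_2+\chi(u_1-P)$. On $B_2$ we have $g_\ell*f-\phi=P$, and
$$
f-L_\ell\phi=L_\ell u_1-L_\ell\big(\chi(u_1-P)\big).
$$
Lemma 3.2(a) now gives the first bound. The second follows from (3.3) and (3.4).

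(b) The first claim follows from Lemma 3.2(a). For the second, test $f=L_\ell\phi+(f-L_\ell\phi)$ against mollifications of $\varphi$.

(c) Put $\phi'(y)=\frac{\sigma(\ell)}{\sigma(\ell/16)}\phi(y/16)$. Then $g_{\ell/16}*f_{1/16}-\phi'$ is a polynomial on $B_2$. Moreover $L_{\ell/16}\phi'=(L_\ell\phi)(\cdot/16)$ and $\|\phi'\|_{\ell/16}\le C\|\phi\|_\ell$. ∎

## 4 Proof of Proposition 2.4

We bound the random variable
$$
A_\ell:=[(\mathrm{emp}_N-\mu)_\ell]_\ell .
$$
While $\ell$ is fixed, we omit it from $m,\kappa,\epsilon,\tau$.

### 4.1 The conditional Gibbs measure

Let $T(y)\in\mathbf R^D$ list the nonconstant monomials of degree at most $p$. Suppose that $n$ particles lie in $B_\ell$, at positions $\ell y_1,\dots,\ell y_n$. The *datum* at scale $\ell$ consists of their labels, the positions of all other particles, and the vector $S=\sum_{i\le n}T(y_i)$.

The *fiber* of the datum is $\{Y\in\overline B^n:\sum_i T(y_i)=S\}$. On it,
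$$
(\mathrm{emp}_N-\mu)_\ell=f_Y:=f^{\rm out}+\frac1m\sum_{i\le n}\delta_{y_i},
$$
where $f^{\rm out}$ is determined by the datum and equals $-\mu_\ell$ on $B$.

Let $\pi$ be the probability density on $B$ proportional to $w_\ell$. We use the fiber measures $\pi^{n,S}$ and their masses $G_n^\pi(S)$, constructed in Lemma 7.1 for $n\ge q$. For such $n$, (3.1) and (3.4) show that the conditional law of $Y$ given the datum is proportional to
$$
\exp\big(-m\kappa|f_Y|_\ell^2\big)\,\pi^{n,S}(dY). \tag{4.1}
$$

**Lemma 4.1** (Conditional splitting and concentration). *There are $a_0,C_0>0$ with the following property. Suppose that $\epsilon,m^{-1}\le a_0$ and $\kappa\ge1$, and that $[f_{Y^0}]_\ell\le a_0$ for some $Y^0$ in the fiber. Then $n\asymp m$, and there is a bounded probability density $\rho$ on $B$ with $\int T\rho=S/n$ such that the following hold for $\bar f=f^{\rm out}+\frac nm\rho$.*

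1. *For some polynomial $P$, the function $v=g_\ell*\bar f-P$ satisfies $|v|\le C_0$ and $\frac nm\rho=\lambda w_\ell e^{-2\kappa v}$ on $B$.*
2. *There are signed measures $U(y)$, $y\in\overline B$, with $|U(y)|_\ell\le C$ and $\int U(y)\rho(y)\,dy=0$, such that the conditional law is*
$$
\frac1Z\,\Phi\Big(\sum_{i\le n}U(y_i)\Big)\rho^{n,S}(dY),\qquad\Phi(\nu):=e^{-\kappa|\nu|_\ell^2/m}.
$$
3. *For $r\ge m^{-1/5}$, the conditional probability that $|f_Y-\bar f|_\ell>r$ is at most $e^{-m\kappa r^2/2}$.*

*Proof.* **Step 1:** The moments are close to uniform.

By Lemma 3.3(b), the positive measure $f_{Y^0}+\mu_\ell$ tends vaguely to $\lambda\,dy$ on $B_2$ as $a_0\to0$, uniformly under our hypotheses. The measure $m^{-1}\sum_i\delta_{y_i^0}$ lies between its restrictions to $B$ and $\overline B$. Also $\|1-w_\ell\|_{L^1(B)}\le\epsilon/\lambda$. For small $a_0$ we therefore have
$$
t:=\frac nm\in\Big[\frac{\lambda|B|}2,\,2\lambda|B|\Big],\qquad\pi\le\frac2{|B|},\qquad\Big|s-\int T\pi\Big|\le\eta_0,
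$$
where $s=S/n$ and $\eta_0$ is the constant of Lemma 7.1(c).

**Step 2:** The conditional thermal equilibrium measure.

Among probability measures $\nu$ on $\overline B$ with $\int T\,d\nu=s$, minimize
$$
\frac\kappa t\,|f^{\rm out}+t\nu|_\ell^2+\mathrm{ent}[\nu|\pi].
$$
This functional is weakly lower semicontinuous on a compact convex set. It is finite somewhere by Lemma 7.1(c), so it has a minimizer $\rho$.

The measure $\bar f-f_{Y^0}$ annihilates polynomials and has total variation at most $2t$. Lemmas 3.2(d) and 3.3 then show that $u=g_\ell*\bar f$ is within $C$ of a polynomial on $\overline B$. Lemma 7.1(c) thus provides a probability density
$$
\rho'=e^{-2\kappa u+P'}\pi,\qquad \int T\rho'=s,\qquad|\log(\rho'/\pi)|\le C\kappa,
$$
with $P'$ a polynomial.

By convexity of the entropy, $\rho$ also minimizes the linearized functional $2\kappa\int u\,d\nu+\mathrm{ent}[\nu|\pi]$ on the constraint set. There this functional equals $\mathrm{ent}[\nu|\rho']$ plus a constant. Hence $\rho=\rho'$, which proves item 1.

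**Step 3:** Splitting.

On the fiber,
$$
m\kappa|f_Y|_\ell^2=\text{const}+2\kappa\sum_iu(y_i)+\frac\kappa m\Big|\sum_i(\delta_{y_i}-\rho)\Big|_\ell^2,
$$
and $\sum_iP'(y_i)$ is constant. Fix signed measures $\nu_1,\dots,\nu_D$ on $\overline B$, of total mass zero, with $\int T_i\,d\nu_j=\delta_{ij}$. Set
$$
U(y)=\delta_y-\rho-\sum_{j\le D}(T_j(y)-s_j)\nu_j .
$$
This measure annihilates polynomials, so $|U(y)|_\ell\le C$. It has mean zero under $\rho$. On the fiber,
$$
\sum_iU(y_i)=\sum_i(\delta_{y_i}-\rho)=m(f_Y-\bar f).
$$
Item 2 follows from (4.1) and Lemma 7.1(a).

**Step 4:** Concentration.

The mass of $\rho^{n,S}$ is at most $C\|\rho\|_\infty^q\le e^{C\kappa}$. To bound $Z$ from below, let $k=\lceil C_1\sqrt n/\eta_0\rceil$. For a suitable constant $C_1$, Chebyshev's inequality shows that
$$
\Big|\sum_{i>k}(T(y_i)-s)\Big|+\Big|\sum_{i>k}U(y_i)\Big|_\ell\le C_1\sqrt n
$$
has $\rho^{\otimes(n-k)}$-probability at least $1/2$.

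On this event $\Phi(\sum_{i\le n}U(y_i))\ge e^{-C\kappa}$, whatever the values of $y_1,\dots,y_k$. Moreover $S-\sum_{i>k}T(y_i)=ks'$ with $|s'-s|\le\eta_0$.

Let $\pi'$ be the polynomial tilt of $\pi$ with $\int T\pi'=s'$, given by Lemma 7.1(c). Then $\pi'\le C$ and $\rho\ge e^{-C\kappa}\pi'$. Since $k$ is large when $a_0$ is small, Lemma 7.1(b) gives
$$
G_k^\rho(ks')\ge e^{-C\kappa k}\,G_k^{\pi'}(ks')\ge c\,e^{-C\kappa k}k^{-D/2}.
$$
By (7.1), $Z\ge e^{-C\kappa\sqrt m}$. The probability in item 3 is therefore at most $\exp(-m\kappa r^2+C\kappa\sqrt m)$. As $mr^2\ge m^{3/5}$, item 3 follows for small $a_0$. ∎

### 4.2 Passing to the next scale

The next lemma is deterministic. What matters in it is that the factor $3/2$ is smaller than $16^{1/5}$.

**Lemma 4.2.** *There is $a_1>0$ with the following property. Let $f$ be a finite signed measure, $P$ a polynomial and $v=g_\ell*f-P$. Suppose that*
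$$
f=\lambda w_\ell e^{-2\kappa v}-\mu_\ell\ \text{ and }\ |v|\le C_0\ \text{ on }B,\qquad [f]_\ell,\ \epsilon,\ \kappa^{-1}\le a_1 .
$$
*Then*
$$
\|v\|_{L^\infty(B)}\le C([f]_\ell+\tau),\qquad[f_{1/16}]_{\ell/16}\le\tfrac32[f]_\ell+C\tau .
$$

*Proof.* **Step 1:** An energy inequality.

Let $E=\{y\in B:|\mu_\ell(y)-\lambda|\le\lambda/2\}$, so that $|B\setminus E|\le2\epsilon/\lambda$. Put $\Upsilon=\lambda w_\ell\,v(1-e^{-2\kappa v})\ge0$. On $E$ we have $w_\ell=1$ a.e., and hence $\Upsilon\ge c\min(|v|,\kappa v^2)$. Consider
$$
I:=vf+\tfrac14\Upsilon\mathbf 1_E=-\Upsilon+\tfrac14\Upsilon\mathbf 1_E+v(\lambda w_\ell-\mu_\ell).
$$
Since $|\lambda w_\ell-\mu_\ell|\le|\lambda-\mu_\ell|$ a.e., we have $\int_BI_+\le C\epsilon$. A second bound comes from three cases.

* If $v\ge0$, then $I\le\lambda ve^{-2\kappa v}-v\mu_\ell+\frac\lambda4v\mathbf 1_E\le\lambda/\kappa$.
* If $v<0$ and $\mu_\ell=0$, then $I\le0$.
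* If $v<0$ and $\mu_\ell>0$, then $I\le|v|\big(\mu_\ell-\frac34\lambda e^{2\kappa|v|}\big)\le\kappa^{-1}\mu_\ell\log_+(2\mu_\ell/\lambda)$.

As $0$ is a bulk point, these give $\int_BI_+\le C/\kappa$. Hence, for every $\psi\in C_c^\infty(B)$ with $0\le\psi\le1$,
$$
\int\psi^2v\,df+c\int_E\psi^2\min(|v|,\kappa v^2)\le C\tau^2. \tag{4.2}
$$

**Step 2:** The $L^2$ norm of $v$ is much smaller than the excess.

Choose $\phi$ admissible in the definition of $[f]_\ell$, with
$$
A:=\Lambda\|\phi\|_\ell+\|f-L_\ell\phi\|_{L^\infty(B_2)}\le2a_1,
$$
and put $A'=A+\tau$. On $B$ we have $v=\phi+P_1$ for a polynomial $P_1$. Write $|P_1|$ for its supremum norm on $B$.

Fix a cutoff $\psi$ as in (4.2) with $\psi=1$ on $B_{3/4}$. Lemmas 3.2(a) and 3.3(b) give $|\int\psi^2v\,df|\le CA(A+|P_1|)$. Also $\min(|v|,\kappa v^2)\ge cv^2$, because $|v|\le C_0$ and $\kappa\ge1$. Since $|B\setminus E|$ is small, equivalence of norms on polynomials and (4.2) yield
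$$
|P_1|^2\le C\int_E\psi^2P_1^2\le CA^2+C\int_E\psi^2v^2\le C\big(A^2+A|P_1|+\tau^2\big).
$$
Thus $|P_1|\le CA'$. Setting $z=\psi v$, we obtain
$$
\|v\|_{L^\infty(B)}+\|z\|_\ell\le CA'. \tag{4.3}
$$
Now $v^2\le(CA'+\kappa^{-1})\min(|v|,\kappa v^2)$. Using (4.2) on $E$ and (4.3) on $B\setminus E$, we get
$$
\|z\|_{L^2}\le\gamma A',\qquad\gamma^2:=C(A'+\kappa^{-1}+\epsilon).
$$
Note that $\gamma\to0$ as $a_1\to0$.

**Step 3:** Caccioppoli inequality.

On $B_{3/4}$ the function $\phi-z$ is a polynomial. By Lemma 3.2(b), $\|f-L_\ell z\|_{L^\infty(B_{1/2})}\le CA'$.

Fix $\chi\in C_c^\infty(B_{1/2})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/4}$. Applying (4.2) with the cutoff $\chi$ gives
$$
\langle L_\ell z,\chi^2z\rangle\le C\tau^2+C\gamma A'^2 .
$$
By Lemma 3.2(c),
$$
\|\chi z\|_\ell^2\le C\tau^2+(C\gamma+C\delta+C_\delta\gamma^2)A'^2 .
$$
Given $\eta>0$, we may choose first $\delta$ and then $a_1$ so that $\|\chi z\|_\ell\le\eta A+C\tau$.

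**Step 4:** Conclusion.

Both $g_\ell*f-\chi z$ and $\phi-\chi z$ are polynomials on $B_{1/4}$. By the choice of $\Lambda$,
$$
\|f-L_\ell(\chi z)\|_{L^\infty(B_{1/8})}\le\|f-L_\ell\phi\|_{L^\infty(B_2)}+\Lambda\|\phi-\chi z\|_{L^2}\le A+\Lambda\|\chi z\|_\ell .
$$
For small $\eta$, Lemma 3.3(c) gives
$$
[f_{1/16}]_{\ell/16}\le A+C\|\chi z\|_\ell\le\tfrac32A+C\tau .
$$
Let $A\downarrow[f]_\ell$ here and in (4.3). ∎

### 4.3 Iteration

**Proposition 4.3** (Local law for the excess). *There are $\kappa_*,r_*,\ell_*>0$, and a function $\varpi(\ell)$ tending to $0$ as $\ell\to0$, all independent of $N$ and $\beta$, such that the following holds. If $\ell\le\ell_*$, $\kappa_\ell\ge\kappa_*$ and $m_\ell^{-1/5}\le r\le r_*$, then*
$$
\mathbb P\big(A_\ell>Cr+\varpi(\ell)\big)\le C\exp(-c\,m_\ell\kappa_\ell r^2).
$$

*Proof.* **Step 1:** One scale.

There is $a\in(0,\min(1,a_0,a_1))$ such that, at any scale with $\epsilon_\ell,\kappa_\ell^{-1}\le a$ and $m_\ell^{-1/5}\le r\le a$,
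$$
\mathbb P\Big(A_\ell\le a,\ \ A_{\ell/16}>\tfrac32A_\ell+C(r+\tau_\ell)\Big)\le e^{-m_\ell\kappa_\ell r^2/2}. \tag{4.4}
$$
To see this, condition on the datum. If no point of the fiber has excess at most $a$, the event has conditional probability zero. Otherwise Lemma 4.1 applies, and $|f_Y-\bar f|_\ell\le r$ outside an event of the stated probability.

When this bound holds and $A_\ell\le a$, we have $[\bar f]_\ell\le A_\ell+Cr\le a_1$, provided $a$ is small. Lemmas 3.3(a) and 4.2 then give
$$
A_{\ell/16}\le[\bar f_{1/16}]_{\ell/16}+Cr\le\tfrac32A_\ell+C(r+\tau_\ell).
$$

**Step 2:** Choice of scales.

Fix $\bar\ell\le1$ such that $\epsilon_{\ell'}\le a$ for all $\ell'\le\bar\ell$. Put $\ell_j=16^j\ell$ and $r_j=16^{-j/5}r$ for $0\le j\le J$, where $J$ is defined by $\ell_J\in(\bar\ell/16,\bar\ell]$. By (3.3), if $\kappa_*\ge1/a$ is large enough, then $\theta\ge\theta_0$ and
$$
\kappa_{\ell_j}\ge16^j/a,\qquad\theta\ge c\,16^J,\qquad r_j\ge m_{\ell_j}^{-1/5},\qquad m_{\ell_j}\kappa_{\ell_j}r_j^2\ge c\,16^jm_\ell\kappa_\ell r^2 .
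$$
At the top scale, $m_{\ell_J}\kappa_{\ell_J}\asymp N\theta$ and $r_J\ge N^{-1/5}$. Lemma 3.1, (3.4) and Lemma 3.3(a) therefore show that
$$
A_{\ell_J}\le b_J:=C(r_J+4^{-J})
$$
outside an event of probability at most $\exp(-m_{\ell_J}\kappa_{\ell_J}r_J^2)$.

**Step 3:** Descent.

Define $b_{j-1}=\frac32b_j+C(r_j+\tau_{\ell_j})$, with the constant of (4.4). Since $\frac32<16^{1/5}$, for every $j$ we have $b_j\le b_0\le Cr+\varpi(\ell)$, where
$$
\varpi(\ell):=C\big(\tfrac38\big)^J+C\sum_{j\le J}\big(\tfrac32\big)^j\min\big(\epsilon_{16^j\ell}^{1/2},\,4^{-j}\big).
$$
By dominated convergence, $\varpi(\ell)\to0$ as $\ell\to0$. Choose $r_*\le a$ and $\ell_*\le\bar\ell$ so that $b_0\le a$.

Outside the exceptional event of Step 2 and the events (4.4) for the pairs $(\ell_j,r_j)$, downward induction gives $A_{\ell_j}\le b_j$ for all $j$. These events have total probability at most $2\sum_{j\ge0}\exp(-c\,16^jm_\ell\kappa_\ell r^2)$. As $m_\ell\kappa_\ell r^2\ge1$, this proves the claim. ∎

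*Proof of Proposition 2.4.* Take $\ell=RN^{-1/d}$. Then $m_\ell=R^d$, and $\kappa_\ell\ge c\,\Gamma_NR^{d+\alpha}$ by (3.3). By Lemma 3.3(b), the deviation in the statement is at most $C_\varphi(A_\ell+\epsilon_\ell)$. Fix $r$ small in terms of $\eta$ and $\varphi$. With suitable constants, the hypotheses ensure that Proposition 4.3 applies and that $C_\varphi(Cr+\varpi(\ell)+\epsilon_\ell)\le\eta$. ∎

## 5 Proof of Theorem 1

Steps 1–3 prove the first assertion, so there we assume $\Gamma_N\to0$. Step 4 proves the second.

**Step 1:** The scale at which energy and entropy balance.

We have $\kappa_1\to\infty$ and $\kappa_{N^{-1/d}}\to0$. By continuity, for large $N$ there is $\ell=\ell_N\in(N^{-1/d},1)$ with $\kappa_\ell=\kappa_*$. Since $\sigma(\ell)=\kappa_*/\theta\to0$, we have $\ell\to0$. By (3.3), $\kappa_*/\Gamma_N\le m^{p/d}$, so $m\to\infty$.

Proposition 4.3 with $r=m^{-1/5}$ gives $\delta_N\to0$ with $\mathbb P(A_\ell>\delta_N)\to0$. Call a datum *good* if the conditional probability of $\{A_\ell\le \delta_N\}$ is at least $1/2$. The datum is good with probability tending to one. It therefore suffices to prove the total variation convergence conditionally, along an arbitrary sequence of good data.

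For such data and large $N$, Lemma 4.1 applies. By its third item, some $Y$ in the fiber satisfies both $[f_Y]_\ell\le \delta_N$ and $|f_Y-\bar f|_\ell\le m^{-1/5}$. Hence $[\bar f]_\ell\to0$. Since $\tau_\ell\le\epsilon_\ell^{1/2}\to0$, Lemma 4.2 gives $\|v\|_{L^\infty(B)}\to0$. As $\kappa=\kappa_*$ is fixed,
$$
\frac nm\,\rho=(1+o(1))\,\lambda w_\ell\quad\text{uniformly on }B. \tag{5.1}
$$
In particular $\rho\le C$, so Lemma 7.1(b) applies to $\rho$.

**Step 2:** Factorization of the marginals.

Fix $k$. By Lemma 4.1 and (7.1), the conditional density of $(y_1,\dots,y_k)$ with respect to $\rho^{\otimes k}$ is $\Psi/Z$, where
$$
\Psi(y_1,\dots,y_k)=\int\Phi\Big(\sum_{i\le n}U(y_i)\Big)\,\rho^{n-k,\,S-\sum_{i\le k}T(y_i)}(dy_{k+1}\cdots dy_n).
$$
We claim that $\Psi/Z\to1$ uniformly on $B^k$.

**Substep 2.1:** Lower bound on $Z$. Since $S=n\int T\rho$, Lemma 7.1(b) gives $G_n^\rho(S)\ge cn^{-D/2}$. It also gives $\|G_j^\rho\|_\infty\le Cj^{-D/2}$.

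Split the $n$ coordinates into two halves. Under $\rho^{n,S}/G_n^\rho(S)$, formula (7.1) shows that each half has density at most $C$ with respect to the product of copies of $\rho$. Under the product law, the $U(y_i)$ are independent, centered and bounded in a Hilbert space. Hence $|\sum_{i\le n}U(y_i)|_\ell^2$ has mean at most $Cn$ under $\rho^{n,S}/G_n^\rho(S)$. Jensen's inequality gives
$$
Z\ge c\,n^{-D/2}. \tag{5.2}
$$

**Substep 2.2:** Oscillation of $\Psi$. Let $j=\lfloor\sqrt n\rfloor$. Define $\Psi'$ like $\Psi$, but with $\sum_{i>k+j}U(y_i)$ inside $\Phi$. The function $\Phi$ is $Cn^{-1/2}$-Lipschitz for $|\cdot|_\ell$. Applying (7.1) to the block $k<i\le k+j$ gives
$$
|\Psi-\Psi'|\le Cn^{-1/2}\big(k+\sqrt j\big)\,\|G^\rho_{n-k-j}\|_\infty=o(n^{-D/2}).
$$
Integrating out that block instead, we obtain
$$
\Psi'=\int\Phi\Big(\sum_{i>k+j}U(y_i)\Big)\,G_j^\rho\Big(S-\sum_{i\le k}T(y_i)-\sum_{i>k+j}T(y_i)\Big)\,d\rho^{\otimes(n-k-j)} .
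$$
Here $y_1,\dots,y_k$ enter only through a bounded translation of $G_j^\rho$. Since $0\le\Phi\le1$,
$$
\operatorname{osc}\Psi'\le\|G^\rho_{n-k-j}\|_\infty\sup_{|h|\le Ck}\|G_j^\rho(\cdot+h)-G_j^\rho\|_{L^1}=o(n^{-D/2}),
$$
where the last step is Lemma 7.1(b). Thus $\operatorname{osc}\Psi=o(Z)$ by (5.2). As $\int\Psi\,d\rho^{\otimes k}=Z$, the claim follows.

**Step 3:** Convergence in total variation.

For large $N$ we have $\Omega\subset B_{m^{1/d}}$, and on $\Omega$ the process $\Xi_0$ equals $\sum_{i\le n}\delta_{m^{1/d}y_i}$. By Step 2 and (5.1), its conditional correlation functions satisfy, uniformly on $\Omega^k$,
$$
R_k(z_1,\dots,z_k)=(1+o(1))\frac{n!}{(n-k)!\,m^k}\prod_{i\le k}\rho(m^{-1/d}z_i)=(1+o(1))\,\lambda^k\prod_{i\le k}w(N^{-1/d}z_i).
$$
The origin is a density point of $\{\mu>0\}$, so $w(N^{-1/d}\cdot)\to1$ in $L^1(\Omega)$. Therefore $R_k\to\lambda^k$ in $L^1(\Omega^k)$ for every $k$.

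Let $\mathcal J_k$ be the Janossy density on $\Omega$, that is, the density for finding exactly the points $z=(z_1,\dots,z_k)$ in $\Omega$. The Bonferroni inequalities give, for every $M$,
$$
\Big|\mathcal J_k(z)-\sum_{i<M}\frac{(-1)^i}{i!}\int_{\Omega^i}R_{k+i}(z,z')\,dz'\Big|\le\frac1{M!}\int_{\Omega^M}R_{k+M}(z,z')\,dz' .
$$
Letting $N\to\infty$ and then $M\to\infty$, we find $\mathcal J_k\to e^{-\lambda|\Omega|}\lambda^k$ in $L^1(\Omega^k)$ for all $k\ge0$. These limits are the Janossy densities of the Poisson process. They account for total mass one, so the convergence holds in total variation.

**Step 4:** Necessity.

Suppose that $\Gamma_N\ge\Gamma>0$ along a subsequence. Apply Proposition 2.4 with a nonzero $\varphi\ge0$ and $\eta=\frac\lambda2\int\varphi$. For every large fixed $R$, along the subsequence,
$$
\limsup_N\mathbb P\big(\Xi_0(B_R)=0\big)\le C\exp\big(-c\,\Gamma R^{2d+\alpha}\big).
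$$
If a further subsequence converged to a Poisson process of intensity $\lambda'$, these probabilities would converge along it to $e^{-\lambda'|B|R^d}$. This is impossible for large $R$. ∎

## 6 Proof of Theorem 2

Now $g$ is any weakly interacting kernel. Steps 1 and 2 show that, under either (a) or (b),
$$
-\log K\le N\,\mathrm{ent}[\mu]+o(N). \tag{6.1}
$$
Steps 3 and 4 deduce the theorem from this bound.

We use sampling stratified along the Hilbert curve, a device from numerical integration [6]. For a cube $Q$, the Hilbert curve is a $1/d$-Hölder surjection $H:[0,1]\to Q$ with $|H(I)|=|I|\,|Q|$ for every interval $I$. For $d=1$ it is affine. Images of intervals with disjoint interiors overlap only in null sets.

**Step 1:** Proof of (6.1) under (a).

Take $Q\supset\operatorname{supp}\mu$. Fix $k$ and write $N=\sum_jk_j$ with $k\le k_j\le2k$. Since $\mu$ is absolutely continuous, we can cut $[0,1]$ into intervals $I_j$ such that the cells $Q_j=H(I_j)$ satisfy $\mu(Q_j)=k_j/N$. The Hölder bound gives $\sum_j(\operatorname{diam}Q_j)^d\le C$.

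Let $\mathbb Q$ be $\mu^{\otimes N}$ conditioned on having exactly $k_j$ points in each $Q_j$. By Stirling's bounds, the conditioning event has probability
$$
\frac{N!}{N^N}\prod_j\frac{k_j^{k_j}}{k_j!}\ge\big(e\sqrt{2k}\big)^{-N/k}. \tag{6.2}
$$
The one-particle marginal of $\mathbb Q$ is $\mu$. Hence $\mathrm{ent}[\mathbb Q]\le N\,\mathrm{ent}[\mu]+\frac Nk\log(e\sqrt{2k})$.

Let $\mu^{(j)}$ be the normalized restriction of $\mu$ to $Q_j$. Up to relabelling, $\mathbb Q$ consists of $k_j$ independent samples from each $\mu^{(j)}$. Therefore
$$
N^2\,\mathbb E_{\mathbb Q}\,\mathcal E(\mathrm{emp}_N-\mu)=\sum_jk_j\big(g(0)-\mathcal E(\mu^{(j)})\big)\le2k\,\omega_N\sum_j\big(1+N(\operatorname{diam}Q_j)^d\big)\le CkN\omega_N .
$$
By (3.2),
$$
-\frac1N\log K\le\mathrm{ent}[\mu]+\frac{\log(e\sqrt{2k})}k+Ck\beta\omega_N .
$$
Let $N\to\infty$ and then $k\to\infty$.

**Step 2:** Proof of (6.1) under (b).

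Compose $H$ with the bi-Lipschitz map onto $\operatorname{supp}\mu$, and form the cells as before with $k=\lfloor\sqrt N\rfloor$. Each cell has volume $\asymp N^{-1/2}$ and lies in a ball of radius $r=CN^{-1/(2d)}$. When this ball is rescaled to $B$, the density of $\mu^{(j)}$ is bounded by a constant.

Choose a fixed degree $p$ with $kr^{p+1}\le N^{-b}$ for large $N$, and let $T$ be the corresponding vector of monomials. Condition further on the event that, in every rescaled cell, $\sum_i T(y_i)$ is within $N^{-b}$ of its mean. By Lemma 7.1(b), this has probability at least $N^{-C}$ in each cell. Together with (6.2), the resulting exchangeable law $\mathbb Q$ satisfies
$$
\mathrm{ent}[\mathbb Q|\mu^{\otimes N}]\le C\sqrt N\log N .
$$
By superadditivity of relative entropy and Pinsker's inequality, its one-particle marginal tends to $\mu$ in $L^1$. As $\log\mu$ is bounded on the support, $\mathrm{ent}[\mathbb Q]=N\,\mathrm{ent}[\mu]+o(N)$.

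Taylor expansion of $e^{-2\pi ix\cdot\xi}$ to order $p$ in each cell gives, $\mathbb Q$-almost surely,
$$
N\big|\widehat{\mathrm{emp}_N}(\xi)-\widehat\mu(\xi)\big|\le C\sqrt N\,\big(N^{-b}+kr^{p+1}\big)\langle\xi\rangle^{p+1}.
$$
Since $g$ is smooth and $\widehat g\ge0$, all moments of $\widehat g$ are finite. Thus $N\theta\,\mathcal E(\mathrm{emp}_N-\mu)\le C\beta N^{1-2b}=o(N)$, and (3.2) gives (6.1).

**Step 3:** Entropy relative to a product measure.

Fix $\eta>0$. Since $\zeta=0$ $\mu$-a.e., the entropy of $\mu$ relative to the finite measure $e^{-\theta_0\zeta}dx$ equals $\mathrm{ent}[\mu]$. By the Donsker–Varadhan formula, there is a bounded continuous $\varphi$ such that $\nu=e^{\varphi-\theta_0\zeta}$ is a probability density and
$$
\mathrm{ent}[\mu|\nu]=\mathrm{ent}[\mu]-\int\varphi\,d\mu\le\eta .
$$

Let $\rho_N$ be the one-particle marginal of $\mathbb P$. By convexity and Lemma 3.1, $\int\widehat g\,|\widehat{\rho_N}-\widehat\mu|^2\to0$. Since $\widehat g>0$ a.e., the bounded functions $\widehat{\rho_N}$ converge to $\widehat\mu$ locally in measure. Hence $\rho_N\to\mu$ weakly.

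For $\theta\ge\theta_0$, (3.1) gives $\log(d\mathbb P/d\nu^{\otimes N})\le-\log K-\sum_i\varphi(x_i)$. Combining this with (6.1),
$$
\limsup_N\frac1N\,\mathrm{ent}[\mathbb P|\nu^{\otimes N}]\le\mathrm{ent}[\mu]-\int\varphi\,d\mu\le\eta. \tag{6.3}
$$

**Step 4:** Localization.

We may assume that $\Omega$ is a cube. Let $\mathsf P$ be the law of $\sum_i\delta_{x_i}$, and let $\Pi$ be the law of the Poisson process of intensity $N\nu$. Under $\Pi$, the probability of having exactly $N$ points is at least $1/(e\sqrt N)$. Therefore
$$
\mathrm{ent}[\mathsf P|\Pi]\le\mathrm{ent}[\mathbb P|\nu^{\otimes N}]+\log(e\sqrt N).
$$

Let $\mathsf P_x$ and $\Pi_x$ be the laws of the restrictions to $x+N^{-1/d}\Omega$. Disjoint cubes are independent under $\Pi$. So the sum of $\mathrm{ent}[\mathsf P_x|\Pi_x]$ over a lattice tiling by such cubes is at most $\mathrm{ent}[\mathsf P|\Pi]$. Integrating over translations of the tiling and using Pinsker's inequality,
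$$
2\int d_{TV}(\mathsf P_x,\Pi_x)^2\,dx\le\frac{|\Omega|}N\,\mathrm{ent}[\mathsf P|\Pi].
$$

The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. Hence
$$
\Delta_N(x,\Omega)\le d_{TV}(\mathsf P_x,\Pi_x)+\min\Big(1,\int_\Omega|\nu(x+N^{-1/d}z)-\mu(x)|\,dz\Big).
$$
Square and integrate in $x$. By (6.3), continuity of translations in $L^1$, and $\|\nu-\mu\|_{L^1}\le\sqrt{2\eta}$, we get
$$
\limsup_N\int\Delta_N(x,\Omega)^2\,dx\le|\Omega|\big(\eta+2\sqrt{2\eta}\big).
$$
Let $\eta\to0$. ∎

## 7 Appendix: Conditioning on moments

Fix $p\ge1$ and let $T:\overline B\to\mathbf R^D$ list the nonconstant monomials of degree at most $p$. Write $S_n=\sum_{i\le n}T(y_i)$. The facts below are classical in nature. We prove them because we need uniformity in the density, and fiber measures for every value of $S_n$.

**Lemma 7.1.** *There is an integer $q=q(d,p)$ such that the following hold.*

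*(a) Let $\rho$ be a bounded probability density on $B$ and let $n\ge q$. Under $\rho^{\otimes n}$, the vector $S_n$ has a continuous density $G_n^\rho\le C\|\rho\|_\infty^q$. For every $S$ there is a symmetric measure $\rho^{n,S}$ on $\{Y\in\overline B^n:S_n=S\}$, of mass $G_n^\rho(S)$, such that $\rho^{\otimes n}=\int\rho^{n,S}\,dS$. If $n-j\ge q$, then*
$$
\rho^{n,S}(dY)=\rho^{\otimes j}(dy_1\cdots dy_j)\ \rho^{n-j,\,S-\sum_{i\le j}T(y_i)}(dy_{j+1}\cdots dy_n). \tag{7.1}
$$
*If $\rho=e^F\pi$, with $\pi$ a probability density and $F\in C(\overline B)$, then $\rho^{n,S}=e^{\sum_iF(y_i)}\pi^{n,S}$.*

*(b) Fix $M$. For probability densities $\rho\le M$ on $B$, the covariance of $T$ is uniformly bounded and uniformly nondegenerate. The density of $n^{-1/2}(S_n-n\int T\rho)$ differs from the centered Gaussian density with that covariance by $o(1)$ as $n\to\infty$. This holds in $L^\infty$ and in $L^1$, uniformly in $\rho\le M$.*

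*(c) There is $\eta_0>0$ with the following property. Let $\pi\le2/|B|$ be a probability density on $B$, let $F\in C(\overline B)$, and let $|s-\int T\pi|\le2\eta_0$. Then there is a polynomial $P$ of degree at most $p$ such that $e^{F+P}\pi$ is a probability density, $\int Te^{F+P}\pi=s$, and $\|F+P\|_{L^\infty(B)}\le C(1+\|F\|_\infty)$.*

*Proof.* (a) For bounded $\varphi$, let $\Theta_\varphi(\xi)=\int_Be^{2\pi i\xi\cdot T}\varphi$, where $\xi\in\mathbf R^D$. The van der Corput estimate for polynomial phases [16, Proposition 2.1] gives $|\Theta_1(\xi)|\le C|\xi|^{-1/p}$. For $q_0>pD$, the image under $S_{q_0}$ of Lebesgue measure on $B^{q_0}$ therefore has a bounded, compactly supported density.

The image of $\varphi^{\otimes q_0}$ is dominated by $\|\varphi\|_\infty^{q_0}$ times that density. With $q=2q_0$, Plancherel's theorem gives
$$
\int|\Theta_\varphi|^q\le C\|\varphi\|_\infty^q. \tag{7.2}
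$$
Fourier inversion now gives the claims about $G_n^\rho$.

By (7.2) and Hölder's inequality, the image of $h\rho^{\otimes n}$ under $S_n$ has a continuous density whenever $h$ is a finite sum of products of continuous functions of the separate variables. This density is bounded in absolute value by $\|h\|_\infty G_n^\rho$. By the Stone–Weierstrass theorem, the same holds for all $h\in C(\overline B^n)$.

The value of this density at $S$ is a positive linear functional of $h$, and it defines $\rho^{n,S}$. Tested against continuous functions, the stated properties are identities between functions of $S$. They hold for almost every $S$ by Fubini's theorem, and then for every $S$ by continuity.

(b) The densities bounded by $M$ form a weak-$*$ compact set. A nonconstant polynomial has positive variance under each of them. This gives the covariance bounds. Since $T$ is bounded, it also gives $|\Theta_\rho(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le\delta$, where $\delta>0$ depends only on $d,p,M$.

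For $|\xi|\ge\delta$ we have $|\Theta_\rho(\xi)|\le1-c$. Indeed, $\Theta_\rho^q$ is the characteristic function of $G_q^\rho$, which is bounded by a constant and supported in a fixed ball. For small $c'$, at most half of its mass lies where $\xi\cdot S$ is within $c'$ of any given value modulo $1$.

With (7.2) we obtain $\int_{|\xi|\ge\delta}|\Theta_\rho|^n\le C(1-c)^{n-q}$. Fourier inversion and Taylor expansion at $\xi=0$ now give the uniform $L^\infty$ convergence. The $L^1$ convergence follows because the second moments are uniformly bounded.

(c) For a unit vector $u\in\mathbf R^D$, the variable $u\cdot(T-\int T\pi)$ is centered and bounded under $\pi$, with variance bounded below. It therefore exceeds some constant $3\eta_0>0$ with probability at least $c$. Consequently
$$
\mathcal L(\xi):=\log\int e^{F+\xi\cdot(T-s)}\,d\pi\ge\eta_0|\xi|-\|F\|_\infty-C,\qquad\mathcal L(0)\le\|F\|_\infty .
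$$
So $\mathcal L$ has a minimizer $\xi$, and $|\xi|+|\mathcal L(\xi)|\le C(1+\|F\|_\infty)$. Take $P=\xi\cdot(T-s)-\mathcal L(\xi)$. The equation $\nabla\mathcal L(\xi)=0$ is the moment condition. ∎
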